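\documentclass[aps,twocolumn,pre]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\ord{{\cal O}}
\def\ot{\tilde{\cal O}}
\def\E{{\bf E}}

\begin{document}

\title{Preferential Attachment Rules with Parallel Complexity $\Theta(\log N/\log\log N)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An unconditional lower bound is proved on the parallel time, or depth, needed to sample a growing network. Each new node makes one connection, and nodes are labeled in order of arrival. For every $-1<a<-2/3$ we construct increasing attachment kernels, concave or convex, whose ratio to the linear kernel $k+a$ is arbitrarily close to one. Their scale free networks cannot be sampled, even approximately, in $o(\log N/\log\log N)$ steps by a concurrent write PRAM with polynomially many processors. The bound is tight: given precomputed tables, every non-decreasing kernel of at most linear growth can be sampled with inverse polynomial error in $\ord(\log N/\log\log N)$ steps. The linear kernel itself needs only $\ord(\log\log N)$ steps, so the family has a rigorously established discontinuity in depth. The lower bound does not apply to the pure power kernels $k^\alpha$.
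\end{abstract}

\maketitle

\section{Introduction}

This paper asks how much history a network can acquire by preferential attachment. In the model of Barab\'asi and Albert~\cite{BA} and its generalizations~\cite{KR}, nodes arrive one at a time. Each connects to an older node, chosen with probability proportional to a function $F$ of its degree. A sequential rule need not produce an object that is slow to generate. A better measure of history is depth, the number of steps needed by the fastest parallel sampler.

Machta and Machta~\cite{MM} introduced this question for growing networks. They gave an algorithm for non-decreasing concave kernels and argued that it takes $\ord(\log N)$ rounds for $F(k)=k^\alpha$, $0\le\alpha\le1$. They obtained $\ord(\log\log N)$ steps for linear kernels and a constant number of rounds for $\alpha>1$. They read these results as a transition in complexity, while cautioning that upper bounds cannot establish one. Later parallel generators, for linear~\cite{SS} and nonlinear~\cite{AMPT} kernels, also give upper bounds. We know of no lower bound, growing with $N$, for a model of this class on a machine with concurrent writes.

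Here we prove such a bound and show that it is the best possible. Among non-decreasing concave kernels the largest depth of approximate sampling is $\Theta(\log N/\log\log N)$. For this class, therefore, logarithmic time can be improved by a factor of $\log\log N$ and no more. The hard kernels are explicit, do not depend on $N$, and are small perturbations of linear kernels with degree exponent between $2$ and $7/3$. Even the list of neighbors of the oldest node is hard to sample. No complexity conjecture is used.

Lower bounds for sampling were studied systematically by Viola~\cite{Vi}. The closest earlier result is that of Lovett and Viola~\cite{LV}, who showed that shallow circuits cannot sample a good error correcting code. We use their comparison of noise stability with hypercontractivity. A growing network is far from being a code, since every sequence of attachments can occur and the connections of each node are noisy. The main work is to show that the growth process nevertheless writes a random codeword into the arrival times of its nodes, and that a polynomial of bounded degree detects it. The analysis of threshold functions of shallow circuits through noise sensitivity follows Gopalan and Servedio~\cite{GS}. The code comes from the quadratic character construction of Ref.~\cite{AGHP}.

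Section~\ref{sec:model} defines the models. Section~\ref{sec:depth} describes the machine and states the results. Section~\ref{sec:lower} gives a criterion for hardness and constructs the kernels, and Sec.~\ref{sec:analysis} verifies the criterion. Section~\ref{sec:alg} presents the matching algorithm, and Sec.~\ref{sec:disc} is a discussion.

\section{Growing Network Models}
\label{sec:model}

As in Ref.~\cite{MM}, node $0$, the root, starts with a connection to itself and has degree $2$. For $t=1,\dots,N$, node $t$ attaches to $i<t$ with probability proportional to $F(k_i)>0$, where $k_i$ is the current degree of $i$. Let $z_t=1$ if $t$ attaches to the root and $z_t=0$ otherwise.

We use the standard embedding in continuous time~\cite{AK,RTV}. Node $i$ waits for a time $E_{i,k}/F(k)$ at degree $k$ and then acquires a child. The $E_{i,k}$ are independent exponential variables of mean one. Labeling the nodes in order of birth gives the discrete model. We write $\beta_t$ for the birth time of node $t$, $n(s)$ for the label of the youngest node at time $s$, and $k_i(s)$ for the degrees. If $Z_t$ is the sum of the weights $F(k_i)$ just after the birth of $t$, then
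\begin{equation}
\label{eq:embed}
\beta_{t+1}-\beta_t=\frac{e_t}{Z_t},\qquad
k_0(\beta_t)=2+\sum_{t'\le t}z_{t'},
\end{equation}
where the $e_t$ are also independent exponential variables of mean one.

Suppose that $F(k)=k+\ord(k^{1-\epsilon})$ for some $\epsilon>0$, and let $\mu$ solve
\[
\sum_{k\ge1}\prod_{j\le k}\frac{F(j)}{\mu+F(j)}=1 .
\]
By Theorem 2 of Ref.~\cite{RTV}, the limiting fraction of nodes of degree $k$ is
\[
\frac{\mu}{\mu+F(k)}\prod_{j<k}\frac{F(j)}{\mu+F(j)} .
\]
This is asymptotic to a constant times $k^{-\nu}$ with $\nu=1+\mu$, so the network is scale free. For $F(k)=k+a$ one has $\nu=3+a$.

\section{Parallel Computation and Depth}
\label{sec:depth}

Our machine is a parallel random access machine (PRAM) with polynomially many processors, words of $\ord(\log N)$ bits, and independent random bits. Concurrent reads are allowed, and concurrent writes are resolved by priority. The machine may use read-only tables of polynomial size that depend on $F$ and $N$. It outputs the node to which each $t$ attaches. The {\em error} of a sampler is the total variation distance between its output and the desired distribution.

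A constant number of layers of AND, OR and NOT gates, with unbounded fan-in and polynomial size, simulates one step of such a machine~\cite{SV}. We therefore state the lower bound for circuits of these gates, with any number of uniform random input bits.

\begin{theorem}
\label{thm:lower}
Let $-1<a<-2/3$. There are $\delta>0$ and increasing kernels $F_\eta$, $|\eta|\le\delta/2$, concave for $\eta>0$ and convex for $\eta<0$, such that
\begin{equation}
\label{eq:close}
\begin{split}
|F_\eta(k)-k-a|&\le|\eta|(k-1),\\
F_\eta(k)&=k+\ord(k^{1-\delta/2}),
\end{split}
\end{equation}
and the following holds for each fixed $\eta\neq0$. Any circuit of depth $d\ge1$ with at most $G$ gates, where $G\ge N$ and
\[
(\log G)^d\le N^{\delta^2/64},
\]
has error $1-o(1)$ as a sampler of $(z_1,\dots,z_N)$ as $N\to\infty$.
\end{theorem}

In particular, a PRAM with error bounded away from one needs $\Omega(\log N/\log\log N)$ steps. The same bound holds for the expected time of an exact sampler, since stopping it at twice its expected time gives error at most $1/2$.

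\begin{theorem}
\label{thm:upper}
Let $F$ be positive and non-decreasing with $F(k)=\ord(k)$, and fix $\gamma>0$. A PRAM as above can sample the network with error $\ord(N^{-\gamma})$ in $\ord(\log N/\log\log N)$ steps.
\end{theorem}

Thus $F_\eta$ has depth $\Theta(\log N/\log\log N)$ for $\eta\ne0$. At $\eta=0$ the redirection algorithm of Ref.~\cite{MM}, with redirection probability $1/(2+a)$, takes $\ord(\log\log N)$ steps. Comparison with the two linear kernels that bound $F_\eta$ in Eq.~\eqref{eq:close} shows that $|\nu-3-a|\le|\eta|$. The degree exponent is therefore continuous at the point where the depth jumps.

\section{Lower Bounds for Growing Network Models}
\label{sec:lower}

\subsection{A Codeword Hidden in Noise}

The strategy is easiest to see for a random codeword~\cite{LV}. Redraw a small fraction of the random bits of a shallow sampler. Few outputs change, so the codeword stays the same. But no partition of the cube into very small sets is this stable. The following version of the argument replaces Hamming distance by an angle between vectors of polynomials.

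\begin{lemma}
\label{lem:crit}
Fix $\delta>0$, put $M=K^\delta$ and let $K\to\infty$. Let $z$ be a random string of at most $K^2$ bits, and let ``typical'' denote an event of probability $1-o(1)$. Suppose that the strings occurring in typical outcomes are divided into classes. Let $\Phi$ be a polynomial map of bounded degree into a Euclidean space, nonzero on these strings. Assume that

(a) for each class, the probability that the outcome is typical and $z$ is in the class is at most $2^{-\sqrt M}$;

(b) if $z,z'$ are in different classes, the angle between $\Phi(z)$ and $\Phi(z')$ is at least a constant $\vartheta>0$.

Then any circuit of depth $d\ge1$ with at most $G$ gates, where $G\ge K$ and $(\log G)^d\le M^{1/16}$, has error $1-o(1)$ as a sampler of $z$.
\end{lemma}

The proof uses three published facts. Let $\xi$ be a uniform bit string, and obtain $\xi'$ by redrawing each bit independently with probability $\epsilon$.

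First, for $g$ with values in $[0,1]$, Jensen's inequality and hypercontractivity~\cite{OD} give
\begin{equation}
\label{eq:hyper}
(\E g)^2\le\E\, g(\xi)g(\xi')\le(\E g)^{1+\epsilon/2}.
\end{equation}
Second, the sign of a polynomial of degree $j$ differs at $\xi$ and $\xi'$ with probability at most $2^{\ord(j)}\epsilon^{1/(4j+6)}$, whatever the number of variables~\cite{HKM}. Third is the switching lemma~\cite{Ha}. Leave each variable of a DNF or CNF of width $k$ free with probability $\epsilon$ and fix the others at random. The remaining function has decision tree depth at least $j$ with probability at most $(C_0\epsilon k)^j$, where $C_0$ is an absolute constant.

{\em Proof.} Put $k=\lceil2\log_2G\rceil$ and apply $d$ successive restrictions with parameter $1/(2C_0k)$. By induction on the layers, every gate then has decision tree depth at most $k$, except with probability $G2^{-k}=o(1)$. A variable is still free with probability $(2C_0k)^{-d}\ge M^{-1/8}$.

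Apply one more restriction, with parameter at most $M^{-1/8}$, to make this probability exactly $M^{-1/4}$. Since $k=\ord(M^{1/16})$, there is a constant $j$ such that, with probability $1-o(1)$, all outputs now have decision tree depth less than $j$. In that case every linear combination of the coordinates of $\Phi$ has bounded degree in the free variables. Redraw each free variable with probability $M^{-1/12}$. The result is a pair $\xi,\xi'$ with $\epsilon=M^{-1/3}$.

Write $z(\xi)$ for the output. By the second fact, the signs of $\zeta\cdot\Phi(z(\xi))$ and $\zeta\cdot\Phi(z(\xi'))$ differ with probability $o(1)$, uniformly in the vector $\zeta$. A Gaussian $\zeta$ separates two nonzero vectors with probability equal to their angle divided by $\pi$~\cite{GW}. By (b), the probability that $z(\xi)$ and $z(\xi')$ belong to two different classes is therefore $o(1)$.

Let $\pi_0(z)$ be the probability of a typical outcome with string $z$, and let $\pi_1(z)$ be the probability that the circuit outputs $z$. Define $g(\xi)=\min\{1,\pi_0(z(\xi))/\pi_1(z(\xi))\}$. Let $g_{\cal C}$ equal $g$ when $z(\xi)$ is in the class ${\cal C}$ and zero otherwise. By (a), $\E g_{\cal C}\le2^{-\sqrt M}$. Equation~\eqref{eq:hyper} gives
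\[
(\E g)^2\le o(1)+\sum_{\cal C}(\E g_{\cal C})^{1+\epsilon/2}
\le o(1)+2^{-\epsilon\sqrt M/2}.
\]
Hence $\sum_z\min\{\pi_0(z),\pi_1(z)\}=\E g=o(1)$. Atypical outcomes add only $o(1)$ to this overlap. $\square$

\subsection{A Kernel that Writes a Codeword}
\label{sec:kernel}

Put $\lambda=2+a$, so that $1<\lambda<4/3$. Choose $\delta>0$ sufficiently small in terms of $a$, and let $D\ge2/\delta$ be a power of two. The kernel is perturbed at a sequence of {\em scales} $X$. The first is a sufficiently large constant, and each is $2/\delta$ times the one before. With a scale $X$ we associate
\begin{gather*}
K=e^X,\quad M=K^\delta,\quad \ell=\ln M,\\
I=[X-\ell,X+\ell],\quad m=\lfloor M^{13}\rfloor .
\end{gather*}
Let $p$ be the least prime above $m^3$, and put $h=p^{-3}$. The points $X+lh$, $0\le l<p+D$, are called {\em marks}.

Let $\psi(c)=1$ if $c$ is a quadratic nonresidue modulo $p$, and $\psi(c)=0$ otherwise. Take the step function that equals $\psi(c)$ on the cell of width $h$ centered at $X+ch$, for each integer $c$ with $(|c|+1)h\le\ell$, and is zero elsewhere. Convolve it with a fixed smooth probability density, rescaled to have support $[-h/p,h/p]$, and call the result $R$. Then $R$ is supported inside $I$, and $R^{(j)}=\ord(p^{4j})$. Define
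\begin{equation}
\label{eq:sigma}
\begin{split}
\sigma_X(x)={}&p^{-5}\,\bigl|I\cap[x,\infty)\bigr|
+p^{-18}\bigl(e^{X-x}R'(x)\bigr)'\\
&+p^{-20}\,\#\{\text{marks greater than }x\}.
\end{split}
\end{equation}
On $I$ the first term has slope $-p^{-5}$, while the second has slope $\ord(Mp^{-6})$. Thus $\sigma_X$ is non-increasing. It is constant to the left of $I$, zero to the right of $I$, and at most $1/M$.

For $x\ge0$ set
\begin{gather*}
\sigma=1+\eta\sum_X\sigma_X,\qquad
f(x)=(1+a)\exp\int_0^x\sigma,\\
\kappa(x)=1+\int_0^xf,\qquad \tau=\kappa^{-1},
\end{gather*}
and define the kernel by
\begin{equation}
F_\eta(k)=f(\tau(k)).
\end{equation}
Then $F_\eta(1)=1+a$ and $F_\eta'(\kappa(x))=\sigma(x)$ away from the marks. The sum of the $\sigma_X(x)$ is non-increasing, lies in $[0,1]$, and is $\ord(e^{-\delta x/2})$. It follows that $f$ and $\kappa$ are $\Theta(e^x)$, that Eq.~\eqref{eq:close} holds, and that $F_\eta$ is increasing with the stated concavity or convexity.

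The reason for this construction is that $\tau(k)=\int_1^kdy/F_\eta(y)$, so the {\em position} $\tau(k_i)$ of a hub advances at almost exactly unit speed. The second term of Eq.~\eqref{eq:sigma} changes the degree of a hub at position $x$ by an amount proportional to $R(x)$. The size of the network thus contains a sum of randomly shifted copies of $\psi$, one for each hub, and its parities form a codeword. The third term puts kinks in the kernel. The root passes them at equally spaced times, and the labels of its children record the size of the network at those times. The first term keeps $\sigma_X$ monotone.

\section{Depth of the Perturbed Networks}
\label{sec:analysis}

In this section we verify the hypotheses of Lemma~\ref{lem:crit}. Fix $\eta\ne0$, write $F=F_\eta$, and let $X\to\infty$ through the scales. Put
\[
L=K^\lambda,\qquad w=K/L,\qquad J_0=[X-2\ell,X+2\ell].
\]
During $J_0$ the network has roughly $L$ nodes and its hubs have degree roughly $K$.

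We write $Y\lesssim Y'$, or $Y=\ot(Y')$, if $|Y|=\ord(M^CY')$ with an exponent $C$ that depends only on $a$. Multiplicative constants may also depend on $\delta$, $D$ and $\eta$. Finitely many exponents $C$ occur. We take $\delta$ so small that each $M^C$ is negligible beside the powers of $K$ with which it is compared, whose exponents depend only on $a$. We also require $1<\lambda-\delta$ and $\lambda+\delta<4/3$.

A history is {\em typical} if it has the finitely many properties asserted below to hold with high probability (w.h.p.), meaning probability $1-o(1)$.

\subsection{Hubs as Clocks}

The degrees of nodes $0,\dots,t$ sum to $2(t+1)$ at time $\beta_t$. Hence
\[
|Z_t-\lambda(t+1)|\le|\eta|(t+1),\qquad |Z_{t+1}-Z_t|\le3 .
\]
Almost surely $\sum_{t'<t}e_{t'}/(t'+1)-\ln t$ is bounded. By Eq.~\eqref{eq:embed}, $\beta_t$ therefore lies between $\ln t/(\lambda+|\eta|)$ and $\ln t/(\lambda-|\eta|)$, up to an almost surely bounded term. Since $|\eta|X\le\ell/2$, w.h.p.\ we have $|\beta_t-X|\le2\ell-1$ for $L/M\le t\le2LM$, and $n(s)\lesssim L$ on $J_0$.

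By Kolmogorov's inequality, w.h.p.\ all partial sums of $e_t-1$ up to $2LM$ are $\ot(\sqrt L)$. Summing Eq.~\eqref{eq:embed} and inverting gives
\begin{equation}
\label{eq:rate}
n(s+u)-t=uZ_t\,(1+\ord(|u|))+\ot(\sqrt L)
\end{equation}
whenever $t=n(s)\in[L/M,LM]$ and $|u|\le1/M$.

Let $\theta_i(k)$ be the time at which node $i$ reaches degree $k$. The increments of $\theta_i(k)-\tau(k)$ are $(E_{i,k}-1)/F(k)+\ord(k^{-2})$, so the limit
\[
b_i=\lim_{k\to\infty}[\theta_i(k)-\tau(k)]
\]
exists almost surely. For $i\ge1$ the variables $b_i-\beta_i$ are identically distributed, and $\E e^{y(b_i-\beta_i)}<\infty$ for every real $y<F(1)$. Call the nodes $0,\dots,m$ {\em early} and the others {\em late}. A union bound shows that w.h.p.\ all early nodes are born before $J_0$, satisfy $-\ell/2\le b_i\le C\ell$, and $|b_0|\le\ell/8$.

A linear combination of independent centered exponential variables exceeds $M$ standard deviations with probability $e^{-\Omega(M)}$. Thus w.h.p., for all early $i$ and $2\le k\le k'\le K^2$, the quantity $\theta_i(k)-\tau(k)$ is within $\ot(k^{-1/2})$ of $b_i$ and within $\ot(\sqrt{k'-k}/k)$ of its value at $k'$. The first bound gives, for $s\in J_0$,
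\begin{equation}
\label{eq:clock}
k_i(s)=\kappa(s-b_i)+\ot(\sqrt K).
\end{equation}
In a time $0\le u\lesssim w$ within $J_0$, the root therefore gains $\ot(Kw)$ children. The second bound then gives
\begin{equation}
\label{eq:local}
k_0(s+u)=\kappa\bigl(\tau(k_0(s))+u\bigr)+\ot(\sqrt{Kw}).
\end{equation}

Late nodes stay to the left of $I$. Indeed, $Z_t\le2(t+1)$ implies $\E e^{-4\beta_i}\le\prod_{t=1}^it/(t+2)=\ord(i^{-2})$, so
\[
\E e^{-4\theta_i(k)}=\E e^{-4\beta_i}\prod_{j<k}\frac{F(j)}{F(j)+4}
=\ord\bigl(i^{-2}e^{-4\tau(k)}\bigr).
\]
The probability that some late node reaches degree $\lfloor\kappa(X-\ell)\rfloor$ by the end of $J_0$ is consequently $\ord(M^{12}/m)=o(1)$.

Finally, define the labels at which the root passes the marks,
\[
T_l=n(b_0+X+lh),\qquad0\le l<p+D .
\]
Since $b_0$ does not depend on $X$, the bounds on $\beta_t$ show that w.h.p.\ all $T_l$ lie in $[2L/M,LM/2]$. Equation~\eqref{eq:rate} gives $Z_{T_l}=Z_{T_0}(1+\ord(ph))$ and
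\begin{equation}
\label{eq:gap}
T_{l+1}-T_l=hZ_{T_0}(1+\ord(ph)).
\end{equation}

\subsection{The Size of the Network}

We next show that the late nodes contribute only a smooth background. Let
\[
H(s)=\sum_{i\le m}\kappa(s-b_i).
\]
By Eq.~\eqref{eq:clock}, this is the total degree of the early nodes up to $\ot(\sqrt K)$.

\begin{lemma}
\label{lem:size}
With high probability the following holds for all intervals $J\subset J_0$ of length at most $M^{-2}$. Suppose that $H=H_1+H_2$ on $J$, where $H_1^{(j)}\lesssim L$ for $1\le j\le D$ and $\|H_2\|=\sup_J|H_2|\lesssim L$. Then on $J$
\[
n=\bar n+H_2+\ord(M^2|J|\,\|H_2\|)+\ot(\sqrt L),
\]
where $\bar n^{(j)}\lesssim M^{2j}L$ for $j\le D$.
\end{lemma}

{\em Proof.} Put $k_*=\lfloor M\rfloor$. The perturbations from smaller scales end at degree $\ord(M^{(1+\delta)/2})$. Thus $F$ has a constant slope $\sigma_*\le2$ between $k_*$ and $\kappa(X-\ell)$.

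Describe the late nodes by a vector $V$. For $k<k_*$, let $V_k$ count those of degree $k$. Let $V_{k_*}$ count the rest, and let $V_{k_*+1}$ be their total weight. Births to late nodes produce a drift ${\cal A}V$ that is linear in $V$:
\begin{align*}
({\cal A}V)_1&=\textstyle\sum_{1<k<k_*}F(k)V_k+V_{k_*+1},\\
({\cal A}V)_k&=F(k-1)V_{k-1}-F(k)V_k,\quad1<k<k_*,\\
({\cal A}V)_{k_*}&=F(k_*-1)V_{k_*-1},\\
({\cal A}V)_{k_*+1}&=F(k_*)F(k_*-1)V_{k_*-1}+\sigma_*V_{k_*+1}.
\end{align*}
The matrix ${\cal A}$ has $\ell_1$ operator norm $\ord(M^2)$. Each birth to an early node adds the first coordinate vector ${\bf e}$ to $V$.

It follows that $V-{\bf e}\sum_{i\le m}k_i-\int{\cal A}V$ is a martingale on $J_0$, once all early nodes are born. We stop it if a late node reaches degree $\lfloor\kappa(X-\ell)\rfloor$ or the bound $n\lesssim L$ fails. Its jumps have size $\ord(M)$ and total rate $\ot(L)$. By Doob's inequality, w.h.p.\ it varies by $\ot(\sqrt L)$ over all of $J_0$.

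Let $s_0$ be the left endpoint of $J$, and solve
\[
U'={\cal A}U+{\bf e}H_1',\qquad U(s_0)=V(s_0)-{\bf e}H_2(s_0).
\]
Then $U\lesssim L$ on $J$, and differentiation gives $U^{(j)}\lesssim M^{2j}L$. The difference $\Xi=V-U-{\bf e}H_2$ satisfies
\[
\Xi(s)=\int_{s_0}^s{\cal A}(\Xi+{\bf e}H_2)+\ot(\sqrt L).
\]
Gronwall's inequality bounds $\Xi$ by the stated error. Since $n=m+\sum_{k\le k_*}V_k$, we may take $\bar n=m+\sum_{k\le k_*}U_k$. $\square$

\subsection{The Codeword}

For an early node $i$, let $c_i$ be the integer nearest to $(b_0-b_i)/h$. Call $i$ {\em active} if $|b_0-b_i|<\ell$. Put $m_0=\lfloor\sqrt M\rfloor$. We claim that w.h.p.

(i) for every early $i$, $b_0-b_i$ is within $h/2-h/p$ of $c_ih$ and is more than $3ph$ from $\pm\ell$;

(ii) the $2(m+1)$ numbers $c_i$, $c_i+D$ are distinct modulo $p$;

(iii) at least half of the nodes $1,\dots,m_0$ are active.

To see this, fix $i\ge1$. Condition on all waiting times of older nodes and on $E_{i,k}$ for $k\ge2$. This fixes $\beta_i$ and $b_0,\dots,b_{i-1}$, and makes $b_i$ a constant plus an exponential variable of rate $F(1)<1$. Such a variable falls in an interval with probability at most its length. It falls in a periodic set of period at most one with probability at most three times the density of the set. Hence (i) fails with probability $\ord(m/p)$ and (ii) with probability $\ord(m^2/p)$. For (iii), w.h.p.\ $\beta_{m_0}\le2\ell/3$, while $|b_i-\beta_i|>\ell/8$ has probability $o(1)$. Markov's inequality completes the claim.

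Define the {\em signature} of a typical history by
\[
S=\{c_i,\ c_i+D:\ i\text{ active}\}\subset{\mathbb Z}_p .
\]
Given $c_1,\dots,c_{i-1}$, the residue of $c_i$ falls in a specified set of size at most $2(m+1)$ with probability at most $6(m+1)/p$. By (iii), the probability of a typical history whose signature is a translate of a specified set is at most
\begin{equation}
\label{eq:entropy}
p\,2^{m_0}\bigl(6(m+1)/p\bigr)^{m_0/2}\le2^{-\sqrt M}.
\end{equation}

We now express the $T_l$ in terms of $S$. Let $J=[b_0+X,\,b_0+X+(p+D)h]$. For $s\in J$, every early node has $x=s-b_i\in[X-C\ell,X+\ell]$. In this range
\[
f=f_\circ\exp(y_1+y_2),\qquad y_1=\eta p^{-18}e^{X-x}R'(x),
\]
where $y_1$ and $y_2=\ord(Xp^{-19})$ come from the last two terms of Eq.~\eqref{eq:sigma}.

Smaller scales contribute a constant to $\ln f_\circ$, and larger scales contribute a linear term of slope $\ord(K^{-2})$. Thus $\ln f_\circ$ is piecewise quadratic with bounded derivatives and with breaks only at $X\pm\ell$. Moreover,
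\[
f_\circ(x)=C_Xe^x\bigl(1+\ord(X^2p^{-5})\bigr)
\]
for a nonrandom $C_X=\Theta(1)$. Put
\[
A=\eta\,C_XKp^{-18}.
\]
Expanding the exponential and using $R'=\ord(p^4)$ gives
\[
f=f_\circ+AR'+\ord(|A|M^2/p).
\]

Integrate this along $J$ and sum over the $m+1$ early nodes. We obtain $H=H_1+H_2$ with
\begin{align*}
H_1'(s)&=\sum_{i\le m}f_\circ(s-b_i),\\
H_2(s)&=A\sum_{i\le m}R(s-b_i)+o(|A|).
\end{align*}
By (i), no $s-b_i$ crosses a break, so Lemma~\ref{lem:size} applies. Both of its error terms are $o(|A|)$. Property (i) also makes $R(X+lh+b_0-b_i)$ equal to $\psi(c_i+l)$ for active $i$ and zero otherwise. Therefore
\[
T_l=\bar n(b_0+X+lh)+A\sum_{i\ \rm active}\psi(c_i+l)+o(|A|).
\]

Let $\Delta$ be the forward difference in $l$. Applying $\Delta^D$ reduces the first term to $\ot(L(M^2h)^D)=o(1)$, because $M^2h\le1/M$ and $M^D\ge K^2$. Since $D$ is a power of two, $\binom Dj$ is even for $0<j<D$. We conclude that, for $0\le l<p$,
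\begin{equation}
\label{eq:code}
\frac{\Delta^DT_l}{A}=r_l+o(1),\quad
r_l\equiv\sum_{c\in S}\psi(c+l)\!\!\pmod2 ,
\end{equation}
where the $r_l$ are integers and the error is uniform in $l$.

\subsection{Reading the Marks}

We show next that the $T_l$ can be located from the bits $z_t$ with an error much smaller than $|A|$. Put $W=\lfloor|A|/M\rfloor$, so that $K\lesssim W\le K$. For each multiple $t$ of $W$ in $[L/M,LM]$, define
\[
Y_t=\sum_{j=0}^3(-1)^{3-j}\binom3j\,k_0(\beta_{t+jW}).
\]
By Eq.~\eqref{eq:embed}, $Y_t$ is a linear function of the first $K^2$ bits of $z$.

Let $\rho=K^{-\min\{\lambda-1,\,2-3\lambda/2\}}$. This is a negative power of $K$ because $1<\lambda<4/3$, and
\begin{equation}
\label{eq:rho}
w\le\rho,\quad\sqrt{Kw}\le\rho Kw^2,\quad\sqrt L\le\rho Lw^2 .
\end{equation}

Fix $t$ and put $v=W/Z_t$, so that $w\lesssim v\lesssim w$. Apply Lemma~\ref{lem:size} on $[\beta_t-5v,\beta_t+5v]$, taking for $H_1$ the tangent line of $H$ at $\beta_t$. Since $H''\lesssim K$, we have $\|H_2\|\lesssim Kw^2=Lw^3$. Thus $n=\bar n+\ot(\rho Lw^2)$ on this interval.

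By Eq.~\eqref{eq:rate} and the mean value theorem, $\bar n'=(1+o(1))Z_t$ at some point of the interval. The same holds throughout it because $\bar n''\lesssim L$. We may therefore define
\[
\varphi(y)=\bar n^{-1}(t+yW)-\beta_t,\qquad0\le y\le3 .
\]
This function satisfies $\varphi(y)=yv+o(v)$, $\varphi'=(1+o(1))v$, $\varphi''\lesssim w^2$ and $\varphi'''\lesssim w^3$. Also,
\[
\beta_{t+jW}-\beta_t=\varphi(j)+\ot(\rho w^2),\qquad0\le j\le3 .
\]
Set $x=\tau(k_0(\beta_t))$ and $\Gamma(y)=\kappa(x+\varphi(y))$. Equations~\eqref{eq:local} and \eqref{eq:rho} give $k_0(\beta_{t+jW})=\Gamma(j)+\ot(\rho Kw^2)$. Hence
\[
Y_t=\int_0^3B(y)\,d\Gamma''(y)+\ot(\rho Kw^2),
\]
where $B$ is the convolution of three copies of the indicator of $[0,1]$. We have $0\le B\le3/4$, and $B\ge1/2$ on $[1,2]$.

The function $\Gamma''=\sigma f\varphi'^2+f\varphi''$ is piecewise Lipschitz with constant $\ot(Kw^3)$. It jumps only where $x+\varphi(y)$ crosses a mark, and since $v=o(h)$ this happens at most once. By Eq.~\eqref{eq:clock}, $x=\beta_t-b_0+o(v)$. Equation~\eqref{eq:rate} then shows that a crossing of mark $l$ at $y_0$ forces $T_l=t+y_0W+o(W)$. Conversely, if $T_l-t\in[W,2W]$, there is a crossing within $o(1)$ of $[1,2]$.

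At a crossing $Z_t=(1+o(1))Z_{T_0}$, so the jump has magnitude $(1+o(1))\Lambda$, where
\[
\Lambda=|\eta|p^{-20}f(X)(W/Z_{T_0})^2\gtrsim Kw^2 .
\]
We have shown that in a typical history

(iv) $|Y_t|\le\Lambda$ for all $t$;

(v) $|Y_t|\le\sqrt\rho\,\Lambda$ if $t$ is more than $4W$ from every $T_l$;

(vi) every $T_l$ is within $2W$ of some $t$ with $|Y_t|\ge\Lambda/3$.

\subsection{Separation of the Codewords}

Choose a constant integer $q$ with $\rho^q\le K^{-3}$, and define
\[
\Phi(z)=(Y_t^q)_t .
\]
The power suppresses the many small coordinates. By (iv)--(vi),
\begin{equation}
\label{eq:norm}
9^{-q}p\,\Lambda^{2q}\le|\Phi|^2\le10\,p\,\Lambda^{2q}.
\end{equation}

Compare two typical histories, using primes for the second. Call $l$ {\em matched} if $|T_l-T'_{l'}|\le8W$ for some $l'$. For each unmatched $l$, (vi) supplies a coordinate at which $\Phi/|\Phi|$ has magnitude at least $3^{-q}/\sqrt{10p}$. By (v) and Eq.~\eqref{eq:norm}, $\Phi'/|\Phi'|$ is $o(p^{-1/2})$ there. These coordinates are distinct for different $l$, by Eq.~\eqref{eq:gap}. There is therefore a constant $\vartheta>0$ such that, if the angle between $\Phi$ and $\Phi'$ is less than $\vartheta$, fewer than $p/(4D+4)$ indices are unmatched. We show that in this case $S$ is a translate of $S'$.

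The gaps in Eq.~\eqref{eq:gap} are much larger than $W$, so the matching is one to one and increasing. Equally few indices are omitted on each side. Hence some two consecutive indices $l_0,l_0+1$ are matched to consecutive indices $l_0',l_0'+1$. Since $W=o(ph^2Z_{T_0})$, Eq.~\eqref{eq:gap} shows that all gaps in both histories agree to a factor $1+\ord(ph)$. For any matched pair it follows that
\[
l'-l_0'=l-l_0+\ord(p^2h).
\]
As $p^2h=1/p$, the integer $c_*=l'-l$ is the same for all matched pairs.

For at least $3p/4$ values of $l\in[0,p)$, all of $l,\dots,l+D$ are matched. For these values $0\le l+c_*<p$, and
\[
\Delta^DT_l-\Delta^DT'_{l+c_*}=\ord(W)=o(|A|).
\]
The number $A$ is the same in both histories, so Eq.~\eqref{eq:code} gives $r_l=r'_{l+c_*}$. Let $S''$ be the symmetric difference of $S$ and $S'+c_*$. Then $\sum_{c\in S''}\psi(c+l)$ is even for at least $3p/4$ values of $l$.

If $S''$ is nonempty, Weil's bound~\cite{LN} for the quadratic character $\chi$ states that
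\[
\Bigl|\sum_{l\in{\mathbb Z}_p}\chi\Bigl(\prod_{c\in S''}(l+c)\Bigr)\Bigr|\le(|S''|-1)\sqrt p .
\]
Since $|S''|\le4(m+1)=o(\sqrt p)$, the parity would be even for only $p/2+o(p)$ values of $l$. Hence $S''$ is empty and $S=S'+c_*$.

In particular, typical histories that agree in the first $K^2$ bits of $z$ have the same signature up to translation. Classify these strings by the translation class of the signature. We have just proved hypothesis (b) of Lemma~\ref{lem:crit}, and Eq.~\eqref{eq:entropy} is hypothesis (a).

Given $N$, take the largest scale with $K^2\le N$. Then $N<K^{4/\delta}$, so $N^{\delta^2/64}\le M^{1/16}$. Lemma~\ref{lem:crit} applies to the first $K^2$ outputs of the circuit, and discarding outputs cannot increase the error. This proves Theorem~\ref{thm:lower}.

\section{Parallel Algorithm for Kernels of at Most Linear Growth}
\label{sec:alg}

In this section we prove Theorem~\ref{thm:upper}. The algorithm computes the birth times of polynomially many potential nodes and then ranks them.

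Multiplying $F$ by a constant does not change the model, so assume $F(k+1)\le k$ for $k\ge1$. Name a potential node by its address $u=(i_1,\dots,i_g)$: it is child $i_g$ of the node $(i_1,\dots,i_{g-1})$, and the root has the empty address. Put $\omega(u)=\prod_j(i_j+1)$. The wait for the $k$th child of any node has rate at most $k$. Since $k/(k+7)\le k^3/(k+1)^3$, the birth time $\beta_u$ satisfies
\[
\E e^{-7\beta_u}\le\prod_j\prod_{k\le i_j}\frac k{k+7}\le\omega(u)^{-3}.
\]
We also have
\[
\sum_u\omega(u)^{-2}=\sum_{g\ge0}(\pi^2/6-1)^g<3 .
\]

Because $Z_t\ge F(1)(t+1)$, the birth time of node $N$ is stochastically at most the maximum of $N$ independent exponential variables of rate $F(1)$. It therefore exceeds $s_*=(\gamma+1)\ln N/F(1)$ with probability at most $N^{-\gamma}$.

Keep only the addresses with $\omega(u)\le\omega_*=N^\gamma e^{7s_*}$. There are at most $3\omega_*^2$ of them, a polynomial in $N$. The set contains the parent and older siblings of each of its members. The probability that a discarded address is born by time $s_*$ is at most
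\[
e^{7s_*}\sum_{\omega(u)>\omega_*}\omega(u)^{-3}\le3N^{-\gamma}.
\]

The algorithm has three stages. First, for every retained address other than the root, it draws the waiting time since the birth of the previous sibling, or of the parent for a first child. Second, it obtains each birth time as a sum of a fixed subset of these waiting times. Third, it labels each address by the number of earlier birth times, and outputs the parent's label for each of the labels $1,\dots,N$. The addresses and subsets are stored in tables.

Only $\ord(\log N)$ bits of precision are needed. The difference of two distinct birth times contains some waiting time with coefficient $\pm1$, and so has density at most $\omega_*$. Except with probability $N^{-\gamma}$, all these differences exceed a fixed inverse power of $N$. Table lookup on $\ord(\log N)$ random bits approximates each waiting time to any prescribed inverse power of $N$, with failure probability any prescribed inverse power of $N$. Rounding thus preserves the birth order except with probability $\ord(N^{-\gamma})$.

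The first stage takes constant time. Apart from constant time operations, the other two consist of sums of polynomially many $\ord(\log N)$-bit integers. Such sums take $\ord(\log N/\log\log N)$ steps on a concurrent write PRAM~\cite{CV}. This proves Theorem~\ref{thm:upper}.

\section{Discussion}
\label{sec:disc}

We have determined the largest depth of approximate sampling among non-decreasing kernels of at most linear growth. It is $\Theta(\log N/\log\log N)$, and both concave and convex kernels attain it. The conclusion of Ref.~\cite{MM} that these networks are shallow holds for the whole class. The stronger possibility of a constant time algorithm fails for some of its members.

The family $F_\eta$ also gives a discontinuity in depth that no better algorithm can remove. The depth is $\ord(\log\log N)$ at $\eta=0$ and nearly exponentially larger on either side. The networks remain scale free, and their degree exponent is continuous at $\eta=0$. Depth is thus sensitive to features of the growth rule that hardly affect the degree distribution.

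The source of the depth is the order of arrival. In continuous time the hubs grow independently, but the label of a node counts all earlier births. When hubs are large, small irregularities in their growth shift the labels by more than the random fluctuations do, and the root records the shift. Our argument needs these labels and says nothing about a sampler that may name the nodes as it likes.

The restriction $\nu<7/3$ comes from Eq.~\eqref{eq:rho}. Over a time $w$, a kink changes the degree of the root by about $Kw^2$, which must exceed the noise $\sqrt{Kw}$. We have not determined whether concave kernels with larger exponents can be as hard. The kernels here were designed for the purpose, and the lower bound leaves aside the pure powers $k^\alpha$. It does show that a faster algorithm for those kernels must use more than monotonicity and concavity.

\end{document}
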